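# Adversarial Contextual Bandits without Realizability: A Regression Reduction and Minimax Rates for Every Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $K$ actions and $T$ rounds, where both contexts and losses are adversarial and the benchmark is an arbitrary class of randomized policies. Known reductions to supervised learning either assume a correct model of the losses or lose a polynomial factor in $T$. We give a reduction to online square-loss regression that does neither. An oracle with regret $R_{\rm sq}$ for the rescaled policy class yields bandit regret $O(\sqrt{KTR_{\rm sq}})$. The reduction adapts an idea that Ghuge, Muthukumar and Singla used for multicalibration: an online learner with product rewards is paired with a halfspace oracle.

We then determine the minimax regret of every policy class, up to factors polynomial in $K$ and $\log T$. Against adaptive adversaries it is governed by a two-scale shattering dimension. Against oblivious adversaries it matches the full-information regret. For classes whose shattering dimension at scale $\alpha$ grows as $\alpha^{-p}$, the optimal exponents of $T$ in the two cases are $\max\{\frac12,\frac p{p+1}\}$ and $\max\{\frac12,1-\frac1p\}$.

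## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, takes one of $K$ actions, and observes the loss of that action only. It competes with the best policy in a class $\Pi$. For finite classes, EXP4 has regret $O(\sqrt{KT\log|\Pi|})$ with no assumption on the data (Auer et al., 2002).

Much less is known for general classes. With full information, sequential Rademacher complexity and sequential fat-shattering dimension determine the minimax regret of every class (Rakhlin et al., 2015). Bandit feedback has had no corresponding theory. Rakhlin and Sridharan (2016) showed that full-information learnability implies bandit learnability, but their conversion turns $\sqrt T$ into $T^{3/4}$. Foster and Krishnamurthy (2018) obtained better upper bounds by chaining, and left lower bounds for nonparametric classes open.

There is a similar gap in algorithms. SquareCB converts an online regression oracle into an optimal bandit algorithm (Foster and Rakhlin, 2020). It relies on *realizability*, meaning that the regression class contains the true mean loss. When this fails, its regret bound acquires a term linear in $T$. We therefore ask:

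> *Do adversarial contextual bandits reduce to online regression without realizability? What is the minimax regret of a given policy class?*

We answer the first question affirmatively. We answer the second up to logarithmic factors for every fixed number of actions.

Our starting point is the work of Ghuge et al. (2025) on online $\ell_1$-multicalibration. In their reduction, an online learner searches for a violated test, which is the product of a hypothesis and a function of the forecast. A halfspace oracle then randomizes between adjacent forecasts so that this learner earns almost nothing. We apply this scheme to the probabilities with which actions are played.

### 1.1 Adversarial Contextual Bandits

Let $\mathcal X$ be a context space and let $K\ge2$. A policy $\pi$ maps each context $x$ to a distribution $\pi(x)=(\pi(a|x))_{a\in[K]}$. Fix a nonempty class $\Pi$ of policies. Each round $t\in[T]$ has three steps.

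1. The adversary chooses $x_t\in\mathcal X$ and $\ell_t\in[0,1]^K$.
2. The learner sees $x_t$ and draws an action $a_t\in[K]$.
3. The learner suffers and observes $\ell_t(a_t)$.

An *adaptive* adversary may use everything that happened in earlier rounds, but not the learner's private coins. An *oblivious* adversary fixes the whole sequence in advance.

**Definition 1.1 (Regret).** The learner's regret is
$$\mathrm{Reg}_T=\mathbb E\Big[\sup_{\pi\in\Pi}\sum_{t=1}^T\big(\ell_t(a_t)-\langle\pi(x_t),\ell_t\rangle\big)\Big].$$

Write $V_T^{\rm ad}$ and $V_T^{\rm ob}$ for its minimax values against adaptive and oblivious adversaries. Write $V_T^{\rm full}$ for the oblivious value when all of $\ell_t$ is revealed. Thus $V_T^{\rm full}\le V_T^{\rm ob}\le V_T^{\rm ad}$. As usual, suprema over $\Pi$ are assumed measurable.

### 1.2 Our Results

Our first result uses the following oracle.

**Definition 1.2 (Regression Oracle).** A regression oracle is a deterministic online algorithm. In round $t$ it receives $(x_t,a_t,g_t)\in\mathcal X\times[K]\times[0,1]$, predicts $u_t\in\mathbb R$, and receives a label $z_t\in[-1,1]$. It has regret $R_{\rm sq}$ if, for all sequences and all $\pi\in\Pi$,
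$$\sum_{t=1}^T(u_t-z_t)^2-\sum_{t=1}^T\big(g_t\,\pi(a_t|x_t)-z_t\big)^2\le R_{\rm sq}.$$

The oracle may be improper. As in SquareCB, we may query its prediction on an input without updating it.

**Theorem 1.1.** *Given a regression oracle with regret $R_{\rm sq}\ge1$, there is a bandit algorithm with*
$$\mathrm{Reg}_T\le40\sqrt{KTR_{\rm sq}}$$
*against every adaptive adversary. Each round uses one oracle update, and $O(K\log(KT))$ oracle queries and arithmetic operations.*

This has the form of the SquareCB guarantee, but it assumes nothing about the losses. For finite classes, the aggregating algorithm has $R_{\rm sq}=O(\log|\Pi|)$, which recovers the EXP4 rate. If $\pi(a|x)$ is linear in $d$ bounded features with bounded weights, the Vovk–Azoury–Warmuth forecaster gives $R_{\rm sq}=O(d\log T)$ in polynomial time (Vovk, 2001; Azoury and Warmuth, 2001).

Our oracle regresses on rescaled policies. SquareCB instead regresses on loss models and competes with their greedy policies. Without realizability that is impossible in general: linear models admit logarithmic square-loss regret, but their greedy policies include thresholds, which are not online learnable.

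Our second result needs a new dimension.

**Definition 1.3 (Two-Scale Shattering).** Consider a complete binary tree of depth $d$ whose internal nodes carry triples $(x,a,s)$. For a path $\sigma\in\{\pm1\}^d$, let $(x_i,a_i,s_i)$ be its $i$th node, which depends only on $\sigma_1,\dots,\sigma_{i-1}$. The tree is *$\alpha$-shattered* if every path has a policy $\pi_\sigma\in\Pi$ with
$$\sigma_i\big(\pi_\sigma(a_i|x_i)-s_i\big)\ge\alpha\qquad\text{for all }i\in[d].$$
Let $\mathrm{fat}(\alpha,\beta)$ be the largest depth, possibly infinite, of an $\alpha$-shattered tree in which every threshold $s$ is at most $\beta$.

The case $\mathrm{fat}(\alpha):=\mathrm{fat}(\alpha,1)$ is the usual sequential fat-shattering dimension. The second scale records whether policies disagree about actions that are rarely taken. Define
$$\Psi(n)=\sup_{\alpha,\beta\in(0,1]}\alpha\min\Big\{n,\sqrt{\frac{n\,\mathrm{fat}(\alpha,\beta)}{\beta}}\Big\},\qquad \Phi(n)=\sup_{\alpha\in(0,1]}\alpha\min\big\{n,\sqrt{n\,\mathrm{fat}(\alpha)}\big\}.$$

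**Theorem 1.2.** *For every policy class,*
$$\tfrac1{40}\Psi(T)\;\le\;V_T^{\rm ad}\;\le\;O\big((1+\Psi(KT))\log^{5/2}(KT)\big).$$
*The lower bound holds even if the supremum in Definition 1.1 is moved outside the expectation.*

Since $\Psi(KT)\le K\Psi(T)$, the two sides agree up to a factor of $K$ and logarithmic terms. The answer is different for oblivious adversaries.

**Theorem 1.3.** *For every policy class,*
$$\tfrac14\Phi(T)\;\le\;V_T^{\rm full}\;\le\;V_T^{\rm ob}\;\le\;O\big(K^{3/2}(1+\Phi(T))\log^{3/2}(KT)\big).$$

The constants in both theorems are absolute. For nonparametric classes they give the following rates.

**Corollary 1.4.** *Fix $K$ and $p>0$, and suppose that $\mathrm{fat}(\alpha)=O(\alpha^{-p})$. Then*
$$V_T^{\rm ad}=\widetilde O\big(T^{\max\{1/2,\;p/(p+1)\}}\big),\qquad V_T^{\rm ob}=\widetilde O\big(T^{\max\{1/2,\;1-1/p\}}\big).$$
*For every $p$, some such class attains both exponents. For integer $p$, the Lipschitz policies on $[0,1]^p$ attain them.*

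**Comparison to Foster and Krishnamurthy (2018).** Theirs are the best earlier bounds that we know under this kind of growth condition. The exponents of $T$ compare as follows.

| | $p\le1$ | $1<p\le2$ | $p>2$ |
|---|---|---|---|
| Foster and Krishnamurthy (upper bound) | $\frac{p+2}{p+4}$ | $\frac{p+2}{p+4}$ | $\frac p{p+1}$ |
| This paper, adaptive (tight) | $\frac12$ | $\frac p{p+1}$ | $\frac p{p+1}$ |
| This paper, oblivious (tight) | $\frac12$ | $\frac12$ | $1-\frac1p$ |

They state their result for a ramp-loss benchmark, in terms of sequential entropy. Normalizing the ramp weights gives policies with no larger loss and no larger growth exponent, so our upper bounds also apply to their benchmark. Our lower bounds concern regret against policies only.

At $p=2$, the full-information regret is $\widetilde O(\sqrt T)$ while $V_T^{\rm ad}$ can be $\Omega(T^{2/3})$. An oracle promising only $\widetilde O(\sqrt T)$ full-information regret therefore cannot yield $\sqrt T$ bandit regret against adaptive adversaries.

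### 1.3 Our Techniques

The central step is a reduction to a scalar full-information problem that we call *offset-product auditing* (OPA). It takes the place of the online linear-product problem of Ghuge et al. (2025).

**The reduction.** For each action and each candidate probability $q$ on a geometric grid, an auditor predicts the benchmark's probability of that action. Its tests are products $g\cdot\pi(a|x)$ with $g$ proportional to $1/q$. The factor $g$ cancels the sampling probability, and the labels stay bounded. A halfspace oracle finds adjacent grid points where the auditor's prediction crosses $q$, and mixes them. A sign shared by all actions then corrects the total probability.

**Adaptive adversaries.** Auditors can be added together, because their rewards are linear and their predictions are unconstrained. We split each policy into layers by magnitude and chain within each layer. An increment of size $\alpha$ in a layer of height $\beta$ costs $\alpha/\sqrt\beta$, which produces $\Psi$. In the lower bound, the adversary penalizes a learner who plays an action more often than the threshold of a shattered tree. This limits how much the learner can explore.

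**Oblivious adversaries.** Every policy is nearly a mixture of policies from finite classes, with geometrically decreasing weights. The learner draws one of these classes at the start and ignores the others.

## 2 Further Related Work

**Calibration and halfspace oracles.** The sign-change oracle is due to Abernethy et al. (2011). Ghuge et al. (2025) combine it with a learner over product tests, and we take the structure of our reduction from them. Farina and Perdomo (2026) give a general black-box connection between online learning and multicalibration. In bandits, Allen-Zhu et al. (2018) solve a different fixed-point problem for the action distribution, in order to obtain small-loss bounds for finite classes.

**Contextual bandits with oracles.** Foster et al. (2020) make regression-based algorithms adapt to misspecification, at a cost linear in $T$. Offline policy-optimization oracles give $\sqrt T$ regret for i.i.d. data (Agarwal et al., 2014). Banihashem and Hajiaghayi (2026) recently extended this rate to adversarial losses, given samples from the context distribution. Buzaglo and Hazan (2026) obtain $T^{2/3}$ when that distribution is unknown. These policy-optimization results need stochastic contexts. We allow adversarial contexts and use an online oracle.

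Our grid is a form of inverse-gap weighting (Abe and Long, 1999). Our offset acts like the variance bonus of EXP4.P (Beygelzimer et al., 2011), and we symmetrize it as in Rakhlin and Sridharan (2014).

**Complexity measures.** For deterministic policies, Daniely and Helbertal (2013) bound bandit regret by the Littlestone dimension. Filmus et al. (2024) study the cost of adaptivity in bandit classification. Eldowa et al. (2024) show that finite sets of similar randomized policies admit smaller regret. Cesa-Bianchi et al. (2017) use algorithmic chaining with partial feedback. The ratio $\alpha/\sqrt\beta$ behaves like a Hellinger distance, and related square-root complexities appear for log loss in Jia et al. (2025). We know of no earlier matching bounds for arbitrary classes of randomized policies.

## 3 Reducing Contextual Bandits to OPA

### 3.1 Offset-Product Auditing

OPA follows the protocol of Definition 1.2, with a different objective.

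**Definition 3.1 (Auditor).** Let $A,\xi\ge0$. A deterministic algorithm is an *$(A,\xi)$-auditor* if, for all sequences and all $\pi\in\Pi$, with $\pi_t=\pi(a_t|x_t)$,
$$\sum_{t=1}^T(g_t\pi_t-u_t)z_t\;\le\;\sum_{t=1}^Tg_t^2\pi_t+A+\xi\sum_{t=1}^Tg_t.\tag{1}$$

The offset $g_t^2\pi_t$ is linear in $\pi_t$. It is more generous than the quadratic offset supplied by square loss, and Section 4 uses the difference.

**Theorem 3.1.** *Given an $(A,\xi)$-auditor and $\theta\in(0,1/K]$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le3\theta KT+\frac{256A}{\theta}+16\xi KT$$
*against every adaptive adversary. Consequently, $V_T^{\rm ad}\le56\sqrt{KTA}+16\xi KT$.*

We may restrict the auditor's range by the device of Cutkosky and Orabona (2018). The proof is in Appendix A.1.

**Lemma 3.2.** *Every $(A,\xi)$-auditor can be converted, with constant overhead, into one whose predictions satisfy $u_t\in[0,g_t]$.*

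We assume this property for the rest of the section.

### 3.2 The Reduction

Let $J=\lceil\log_2(1/\theta)\rceil$. For $j=0,\dots,J$, define
$$q_j=2^j\theta,\qquad g^{(j)}=2^{-j}/16.$$
Then $q_jg^{(j)}=\theta/16$ and $q_J\ge1$. Each action $a$ receives a distribution $w_a$ on $\{0,\dots,J\}$ and is played with probability $\sum_jw_a(j)q_j$.

**Lemma 3.3 (Halfspace Oracle).** *Given numbers $h_{a,j}\in[0,1]$, one can compute in time $O(KJ)$ a sign $\lambda\in\{\pm1\}$ and distributions $w_1,\dots,w_K$ such that $\sum_{a,j}w_a(j)q_j=1$ and, for every $\ell\in[0,1]^K$,*
$$\sum_{a,j}w_a(j)\,(h_{a,j}-q_j)\,\big(\lambda+2^{-j}-\ell(a)\big)\le2\theta K.\tag{2}$$

*Proof.* Put $c_{a,j}=h_{a,j}-q_j$ and $r_{a,j}=\lambda+2^{-j}-\ell(a)$. We have $c_{a,j}\ge-q_j$ and $c_{a,J}\le0$. Also, $r_{a,j}\in[0,2]$ if $\lambda=1$, and $r_{a,j}\in[-2,0]$ if $\lambda=-1$.

Call a distribution $w$ *safe* for $(a,\lambda)$ if $\sum_jw(j)c_{a,j}r_{a,j}\le2\theta$ for every $\ell$. Mixtures of safe distributions are safe. We first find a distribution $w_a^0$ that is safe for both signs. Write $\delta_j$ for the point mass at $j$.

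If $c_{a,0}\le0$, take $w_a^0=\delta_0$. It is safe because $|c_{a,0}|\le\theta$.

Otherwise, some $j$ has $c_{a,j}>0\ge c_{a,j+1}$. Let $w_a^0$ be the distribution on $\{j,j+1\}$ under which $c_{a,\cdot}$ has mean zero. The terms involving $\lambda-\ell(a)$ cancel, so
$$\sum_iw_a^0(i)c_{a,i}r_{a,i}=w_a^0(j+1)\,|c_{a,j+1}|\,2^{-j-1}\le q_{j+1}2^{-j-1}=\theta.$$

It remains to correct the total mass $M=\sum_{a,j}w_a^0(j)q_j$.

- If $M\le1$, set $\lambda=1$. Then $\delta_J$ is safe for every action, since $c_{a,J}\le0\le r_{a,J}$. Using $\delta_J$ for every action gives mass $Kq_J\ge1$. Hence $w_a=(1-\tau)w_a^0+\tau\delta_J$ gives mass one for some $\tau\in[0,1]$.
- If $M>1$, set $\lambda=-1$. Then $\delta_0$ is safe for every action, since $c_{a,0}\ge-\theta$ and $r_{a,0}\in[-2,0]$. Using $\delta_0$ for every action gives mass $K\theta\le1$. Mix with $\delta_0$ in the same way.

Summing the safety inequalities over actions proves (2). ∎

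**Algorithm 1: Contextual Bandits from Auditing.** For $t=1,\dots,T$:

1. Observe $x_t$.
2. For each $(a,j)$, query the auditor on $(x_t,a,g^{(j)})$. Write its prediction as $g^{(j)}h_{a,j}$.
3. Obtain $\lambda_t$ and $w_{t,1},\dots,w_{t,K}$ from Lemma 3.3.
4. Draw $(a_t,j_t)=(a,j)$ with probability $w_{t,a}(j)q_j$. Play $a_t$.
5. Set $g_t=g^{(j_t)}$. Update the auditor with input $(x_t,a_t,g_t)$ and label $z_t=\big(\lambda_t+2^{-j_t}-\ell_t(a_t)\big)/8$.

### 3.3 Reduction Analysis

Let $\mathbb E_t$ denote expectation over the draw $\omega_t=(a_t,j_t)$, given the past and $(x_t,\ell_t)$. For any function $\varphi$ of the pair,
$$\mathbb E_t[g_t\varphi(\omega_t)]=\frac\theta{16}\sum_{a,j}w_{t,a}(j)\varphi(a,j).\tag{3}$$
In particular, $\mathbb E_tg_t=\theta K/16$. For $\omega=(a,j)$, define
$$F_t(\pi,\omega)=g^{(j)}\pi(a|x_t)\,\frac{\lambda_t-\ell_t(a)}8,\qquad G_t(\pi,\omega)=(g^{(j)})^2\pi(a|x_t),$$
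and put $A'=A+\xi\theta KT/16$.

The existence of an auditor already controls the sampling error uniformly over $\Pi$. We prove this in Appendix A.2.

**Lemma 3.4.** *We have*
$$\mathbb E\sup_\pi\sum_t\big(\mathbb E_tF_t(\pi,\omega_t)-F_t(\pi,\omega_t)-G_t(\pi,\omega_t)\big)\le A'.$$

*Proof of Theorem 3.1.* The label equals $z_t=2g_t+(\lambda_t-\ell_t(a_t))/8$. Therefore
$$g_t\pi_tz_t-g_t^2\pi_t=F_t(\pi,\omega_t)+G_t(\pi,\omega_t).$$
By (1), the expected supremum of the sum of these terms is at most $\mathbb E\sum_tu_tz_t+A'$. Adding Lemma 3.4 gives
$$\mathbb E\sup_\pi\sum_t\mathbb E_tF_t(\pi,\omega_t)\le\mathbb E\sum_tu_tz_t+2A'.\tag{4}$$

We evaluate both sides using (3). Since $w_{t,a}$ and $\pi(x_t)$ are distributions,
$$\mathbb E_tF_t(\pi,\omega_t)=\frac\theta{128}\big(\lambda_t-\langle\pi(x_t),\ell_t\rangle\big).$$
On the right side, (2) lets us replace $h_{a,j}$ by $q_j$:
$$\begin{aligned}\mathbb E_t[u_tz_t]&\le\frac\theta{128}\Big(\sum_{a,j}w_{t,a}(j)q_j\big(\lambda_t+2^{-j}-\ell_t(a)\big)+2\theta K\Big)\\&=\frac\theta{128}\big(\lambda_t-\mathbb E_t\ell_t(a_t)+3\theta K\big).\end{aligned}$$
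Substitute these into (4) and multiply by $128/\theta$. The terms $\lambda_t$ cancel, leaving $\mathrm{Reg}_T\le3\theta KT+256A'/\theta$. This is the first claim.

For the second claim, take $\theta=\min\{1/K,\,16\sqrt{A/(3KT)}\}$. If the minimum is the second term, the first two terms of the bound sum to $32\sqrt{3KTA}\le56\sqrt{KTA}$. Otherwise $56\sqrt{KTA}\ge T$ and the claim is trivial. If $A=0$, let $\theta\to0$. ∎

*Proof of Theorem 1.1.* Since $\pi_t^2\le\pi_t$,
$$(u_t-z_t)^2-(g_t\pi_t-z_t)^2=2(g_t\pi_t-u_t)z_t+u_t^2-g_t^2\pi_t^2\ge2\big[(g_t\pi_t-u_t)z_t-g_t^2\pi_t\big].$$
So the regression oracle is an $(R_{\rm sq}/2,0)$-auditor. Run Algorithm 1 with the value of $\theta$ above. The regret bound follows from $56/\sqrt2\le40$, and the running time from $J=O(\log(KT))$. ∎

## 4 Minimax Regret against Adaptive Adversaries

We first build an auditor for policies that are sums of terms from finite sets. We then show that every class has such a decomposition, and finish with the lower bound.

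### 4.1 Auditing with Finite Sets of Experts

An *expert* maps each finite sequence of context–action pairs to a real number. Its output in round $t$ is its value on the first $t$ pairs.

**Lemma 4.1.** *Let $\mathcal E_1,\dots,\mathcal E_L$ be finite sets of experts, and let $\rho_1,\dots,\rho_L>0$. Suppose that for every $\pi\in\Pi$ and every sequence $(x_t,a_t)_{t\le T}$, one can select an expert from each set whose outputs $v_{l,t}$ satisfy*
$$|v_{l,t}|\le\rho_l\sqrt{\pi_t}\qquad\text{and}\qquad\Big|\pi_t-\sum_lv_{l,t}\Big|\le\xi\qquad\text{for all }l,t.$$
*Then there is a $(2S^2,\xi)$-auditor, where $S=\sum_l\rho_l\sqrt{\ln|\mathcal E_l|}$.*

*Proof.* We run a clipped version of Prod (Cesa-Bianchi et al., 2007) on each set. Fix a set $\mathcal E$ and a rate $\eta>0$. Let $y_t(e)$ be $g_t$ times the output of expert $e$. Let $\tilde y_t(e)=y_t(e)$ if $\eta|y_t(e)|\le1/2$, and $\tilde y_t(e)=0$ otherwise. Predict the average $u_t$ of the values $\tilde y_t(e)$, with weights $\prod_{s<t}(1+\eta\tilde y_s(e)z_s)$.

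Round $t$ multiplies the total weight by $1+\eta u_tz_t$. We have $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$. Comparing the final weight of $e$ with the total weight therefore gives
$$\sum_t(\tilde y_t(e)-u_t)z_t\le\frac{\ln|\mathcal E|}\eta+\eta\sum_t\tilde y_t(e)^2.$$
In a clipped round, $y_t(e)z_t\le|y_t(e)|\le2\eta y_t(e)^2$. Hence
$$\sum_t(y_t(e)-u_t)z_t\le\frac{\ln|\mathcal E|}\eta+2\eta\sum_ty_t(e)^2.\tag{5}$$

If $|\mathcal E_l|\ge2$, use the rate $\eta_l=\sqrt{\ln|\mathcal E_l|}/(2\rho_lS)$. If $\mathcal E_l=\{e\}$, predict $y_t(e)$, which makes the left side of (5) zero. The auditor outputs the sum of the $L$ predictions.

The expert selected from $\mathcal E_l$ has $y_t(e)^2\le\rho_l^2g_t^2\pi_t$. Over the sets that are not singletons,
$$\sum_l2\eta_l\rho_l^2\le1\qquad\text{and}\qquad\sum_l\frac{\ln|\mathcal E_l|}{\eta_l}=2S^2.$$
Now sum (5) over $l$. Replacing $\sum_lv_{l,t}$ by $\pi_t$ costs at most $\xi g_t$ in round $t$, which gives (1). ∎

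### 4.2 Extending to Arbitrary Policy Classes

We use a one-sided form of the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015). It is proved in Appendix B.1. Shattering is defined for any class of $[0,1]$-valued functions of $(x,a)$ exactly as in Definition 1.3.

**Lemma 4.2.** *Let $\varepsilon\in(0,1]$. Let $\mathcal G$ be a nonempty class of $[0,1]$-valued functions whose $(\varepsilon/4)$-shattered trees have depth at most $d$. For each $n$, there is a set of at most $(4n/\varepsilon)^d$ experts with the following property. For every $f\in\mathcal G$ and every sequence of $n$ pairs, some expert has outputs $e_t$ satisfying*
$$0\le e_t\le f(x_t,a_t)\le e_t+\varepsilon\qquad\text{for all }t\le n.$$

*Proof of the upper bound in Theorem 1.2.* Put $n=KT$, $\psi=\max\{1,\Psi(n)\}$ and $\varepsilon_k=2^{-k}$. The claim is trivial if $\psi\ge n/8$. Otherwise, let $m\ge1$ be the largest integer with $\varepsilon_m>4\psi/n$. Then $m\le\log_2n$ and $\varepsilon_m\le8\psi/n$.

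For $k\le m$ we have $(\varepsilon_k/4)n>\psi$. The definition of $\Psi$ then forces
$$\mathrm{fat}(\varepsilon_k/4,\beta)\le\frac{16\beta\psi^2}{n\varepsilon_k^2}\qquad\text{for all }\beta\in(0,1].\tag{6}$$

Consider the truncated class $\{\min(\pi,\beta):\pi\in\Pi\}$. If it $\alpha$-shatters a tree, the positive branches force $s\le\beta-\alpha$ at every node. On negative branches the truncation is then inactive, so $\Pi$ shatters the same tree. Thus (6) also bounds the dimension of the truncated class.

*Layers.* Fix $\pi$ and a sequence of $T$ pairs. We suppress the round index. For $0\le i<m$, let
$$f_i=\big(\min(\pi,\varepsilon_i)-\varepsilon_{i+1}\big)_+,\qquad\text{so that}\qquad\pi=\sum_{i<m}f_i+\min(\pi,\varepsilon_m).$$
For $i<k\le m$, apply Lemma 4.2 with length $T$ and accuracy $\varepsilon_k$ to the class truncated at $\varepsilon_i$. Let $e_{i,k}$ be the expert that tracks $\min(\pi,\varepsilon_i)$. Define $b_{i,k}=(e_{i,k}-\varepsilon_{i+1})_+$ and $b_{i,i}=0$. Then
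$$0\le b_{i,k}\le f_i\le b_{i,k}+\varepsilon_k\qquad(i\le k\le m).$$

*Increments.* For $i<k\le m$, let $v_{i,k}=b_{i,k}-b_{i,k-1}$. Its absolute value is at most $\varepsilon_{k-1}$, and it vanishes unless $\pi>\varepsilon_{i+1}$. Hence
$$|v_{i,k}|\le\rho_{i,k}\sqrt\pi,\qquad\text{where}\quad\rho_{i,k}^2=\frac{\varepsilon_{k-1}^2}{\varepsilon_{i+1}}=\frac{8\varepsilon_k^2}{\varepsilon_i}.$$
Telescoping gives $0\le\pi-\sum_{i,k}v_{i,k}\le(m+1)\varepsilon_m$.

*Counting.* The increment $v_{i,k}$ is determined by at most two experts from Lemma 4.2. Let $\mathcal E_{i,k}$ contain the increments formed from all choices of these experts. By (6) and $4T/\varepsilon_m\le n^2$,
$$\ln|\mathcal E_{i,k}|\le\frac{64\,\varepsilon_i\psi^2\ln n}{n\varepsilon_k^2},\qquad\text{so}\qquad\rho_{i,k}^2\ln|\mathcal E_{i,k}|\le\frac{512\,\psi^2\ln n}{n}.$$

There are at most $m^2$ increments. Lemma 4.1 therefore applies with $S\le23m^2\psi\sqrt{(\ln n)/n}$ and $\xi\le8(m+1)\psi/n$. Theorem 3.1 gives
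$$V_T^{\rm ad}\le56\sqrt{2n}\,S+16\xi n=O(\psi\log^{5/2}n).\qquad∎$$

### 4.3 A Matching Lower Bound

As in full-information lower bounds, the adversary spends one block of rounds at each level of a shattered tree. The new feature is that its losses respond to the learner's probability of playing the relevant action.

*Proof of the lower bound in Theorem 1.2.* Fix $\alpha,\beta$ with $d:=\min\{T,\mathrm{fat}(\alpha,\beta)\}\ge1$, and take a corresponding tree of depth $d$. Policies are nonnegative, so every threshold satisfies $\alpha\le s\le\beta$. Put
$$B=\lfloor T/d\rfloor,\qquad\Delta=\tfrac15\min\big\{1,(\beta B)^{-1/2}\big\}.$$
Fix a learner. We describe it by the conditional law of its action given its observed history and the current context. This law does not depend on the adversary.

*The adversary.* Draw a uniformly random path $\sigma$. Use $d$ blocks of $B$ rounds, and give zero losses in any remaining rounds. In block $i$, let $(x,a,s)$ be the $i$th node of the path. Present $x$ in every round of the block.

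Let $p_t$ be the learner's conditional probability of playing $a$. Call round $t$ *wrong* if $\sigma_i=-1$ and $p_t\ge s$, or if $\sigma_i=1$ and $p_t<s$. Every action other than $a$ has loss $1/2$. Action $a$ has a fresh Bernoulli loss, with mean $1/2-\sigma_i\Delta$ in wrong rounds and mean $1/2$ otherwise.

The conditional expected regret against $\pi_\sigma$ in round $t$ is
$$\Delta\,\sigma_i\big(\pi_\sigma(a|x)-p_t\big)\,\mathbb 1\{\text{wrong}\}\;\ge\;\Delta\big(\alpha+|p_t-s|\big)\,\mathbb 1\{\text{wrong}\}.\tag{7}$$

*One block.* Condition on the earlier signs and on the history before block $i$. The sign $\sigma_i$ remains uniform. Let $P_+$ and $P_-$ be the laws of the observations in the block under its two values. There are two cases.

Suppose first that $\mathbb E_-\sum_t(p_t-s)_+\ge\beta B$, where the sum is over the block. By (7), the expected regret in the block is at least $\Delta\beta B/2\ge\Delta\alpha B/2$.

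Otherwise $\mathbb E_-\sum_tp_t\le2\beta B$. After any fixed history, the mean losses of $a$ under the two signs differ by $\Delta$ and lie in $[1/4,3/4]$. The corresponding Bernoulli divergence is at most $6\Delta^2$. By the chain rule,
$$\mathrm{KL}(P_-\|P_+)\le6\Delta^2\,\mathbb E_-\sum_tp_t\le12\Delta^2\beta B\le\tfrac12.$$
Pinsker's inequality bounds the total variation distance by $1/2$. Each round is therefore wrong with probability
$$\tfrac12\big(P_-(p_t\ge s)+P_+(p_t<s)\big)\ge\tfrac14.$$
By (7), the expected regret in the block is at least $\Delta\alpha B/4$.

*All blocks.* We have $dB\ge T/2$ and $B\le T/d$. Averaged over $\sigma$, the expected regret against $\pi_\sigma$ is thus at least
$$\frac{dB\Delta\alpha}4\ge\frac\alpha{40}\min\Big\{T,\sqrt{\frac{Td}\beta}\Big\}=\frac\alpha{40}\min\Big\{T,\sqrt{\frac{T\,\mathrm{fat}(\alpha,\beta)}\beta}\Big\}.$$
Some fixed path, with its fixed policy, attains this average. Take the supremum over $\alpha$ and $\beta$. ∎

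## 5 Minimax Regret against Oblivious Adversaries

We now prove Theorem 1.3. Its lower bound is standard and appears in Appendix B.2. For the upper bound, we sample one term of a telescoping sum, as in randomized multilevel Monte Carlo (Rhee and Glynn, 2015).

We use one known guarantee. Given $N$ experts that recommend distributions over actions, EXP4 has expected regret at most $\sqrt{2KT\ln N}$ on every fixed sequence of advice and losses (Lattimore and Szepesvári, 2020, Theorem 18.1).

*Proof of the upper bound in Theorem 1.3.* Put $\phi=\max\{1,\Phi(T)\}$ and $\varepsilon_k=2^{-k}/(2K)$. The claim is trivial if $T\le16K\phi$. Otherwise, let $m\ge1$ be the largest integer with $\varepsilon_m>4\phi/T$. Then $m\le\log_2T$ and $2^{-m}T\le16K\phi$. As in (6),
$$\mathrm{fat}(\varepsilon_k/4)\le64K^24^k\phi^2/T\qquad(0\le k\le m).\tag{8}$$

For each $k$, apply Lemma 4.2 with length $KT$ and accuracy $\varepsilon_k$. Feed the experts the pairs $(x_1,1),\dots,(x_1,K),(x_2,1),\dots$ in this order. Each expert then outputs a vector in every round, computed from the contexts seen so far.

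Fix the adversary's sequence and a policy $\pi$. Let $e_k$ be the level-$k$ expert that tracks $\pi$, and let $b_k=\max(e_0,\dots,e_k)$ coordinatewise. Suppressing the round index, we have
$$0\le b_0\le\dots\le b_m\le\pi,\qquad1-\|b_k\|_1\le K\varepsilon_k=2^{-k-1}.$$
Set $\nu=b_0/\|b_0\|_1$. For $1\le k\le m$, define
$$\pi^{(k)}=2^k(b_k-b_{k-1})+\big(1-2^k\|b_k-b_{k-1}\|_1\big)\nu.$$
This is a distribution because $\|b_k-b_{k-1}\|_1\le2^{-k}$. Telescoping gives the coordinatewise bound
$$\sum_{k=1}^m2^{-k}\pi^{(k)}=b_m+\big(1-2^{-m}-\|b_m\|_1\big)\nu\le\pi.\tag{9}$$

Let $\Pi_k$ consist of the rules obtained from the formula for $\pi^{(k)}$, over all tuples of experts $(e_0,\dots,e_k)$. A rule recommends the uniform distribution whenever its formula does not define a distribution. Since $4KT/\varepsilon_m\le KT^2$, summing (8) over the levels up to $k$ gives
$$\ln|\Pi_k|=O\big(K^24^k\phi^2\log(KT)/T\big).$$

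Before the first round, the learner selects $k\in[m]$ with probability $2^{-k}$, and then runs EXP4 on $\Pi_k$. With the remaining probability $2^{-m}$, it plays arbitrarily. The losses are nonnegative and do not depend on this selection. By (9), the learner's regret against $\pi$ is at most
$$2^{-m}T+\sum_{k=1}^m2^{-k}\sqrt{2KT\ln|\Pi_k|}=O\big(K^{3/2}\phi\log^{3/2}(KT)\big).\qquad∎$$

## 6 Applications

The first two applications prove Corollary 1.4.

**Application 1: Polynomial growth.** Suppose that $\mathrm{fat}(\alpha)=O(\alpha^{-p})$. Since $\mathrm{fat}(\alpha,\beta)=0$ for $\beta<\alpha$,
$$\Psi(n)\le\sup_\alpha\min\big\{\alpha n,\;O(\sqrt{n\alpha^{1-p}})\big\}.$$
This is $O(\sqrt n)$ for $p\le1$. For $p>1$, splitting at $\alpha=n^{-1/(p+1)}$ gives $O(n^{p/(p+1)})$. Likewise, $\Phi(n)=O(\sqrt n)$ for $p\le2$. For $p>2$, splitting at $\alpha=n^{-1/p}$ gives $\Phi(n)=O(n^{1-1/p})$.

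For tightness, let the contexts be the positive integers. Let $\Pi$ contain every policy with $\pi(1|i)\in\{0,i^{-1/p}\}$ and all remaining mass on action 2. A context $i$ can occur on a path of an $\alpha$-shattered tree at most once, and only if $i^{-1/p}\ge2\alpha$. All such contexts can be shattered together, using the threshold $\alpha$. Hence
$$\mathrm{fat}(\alpha)=\mathrm{fat}(\alpha,\alpha)=\lfloor(2\alpha)^{-p}\rfloor.$$
The choices $2\alpha\in\{1,\,T^{-1/(p+1)},\,T^{-1/p}\}$ give matching lower bounds on $\Psi(T)$ and $\Phi(T)$.

**Application 2: Lipschitz policies.** Let $\Pi$ contain all policies on $[0,1]^p$ whose coordinates are $1$-Lipschitz. The $2^d$ policies of an $\alpha$-shattered tree of depth $d$ are $2\alpha$-separated in supremum norm. The logarithm of the size of such a set is $O(K\alpha^{-p})$ (Kolmogorov and Tikhomirov, 1959), so $\mathrm{fat}(\alpha)=O(K\alpha^{-p})$.

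Conversely, take a grid of spacing $2\alpha\le1$. Every assignment of the values $0$ and $2\alpha$ to this grid extends to a $1$-Lipschitz function into $[0,1]$. Using this function as $\pi(1|\cdot)$, with the rest of the mass on action 2, gives $\mathrm{fat}(\alpha,\alpha)=\Omega(\alpha^{-p})$. Both exponents of Corollary 1.4 are therefore attained. On the unit square, for example, the minimax regret is $\widetilde\Theta(\sqrt T)$ against oblivious adversaries and $\widetilde\Theta(T^{2/3})$ against adaptive ones.

**Application 3: Softmax policies.** Let $\pi_f(a|x)\propto e^{f(x,a)}$. Suppose that every $\varepsilon$-separated set of scores, in supremum norm, has logarithmic size $O(\varepsilon^{-p})$ for $\varepsilon\le1$.

Consider the node at which two paths of a shattered tree split. The probabilities of their policies there have ratio at least $(s+\alpha)/(s-\alpha)\ge e^{2\alpha/\beta}$. Their scores must therefore be $\alpha/\beta$ apart, so $\mathrm{fat}(\alpha,\beta)=O((\beta/\alpha)^p)$. Writing $\varepsilon=\alpha/\beta$, we get
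$$\Psi(n)\le\sup_{\varepsilon\le1}\min\big\{\varepsilon n,\;O(\varepsilon^{1-p/2}\sqrt n)\big\},\qquad V_T^{\rm ad}=\widetilde O\big((KT)^{\max\{1/2,\;1-1/p\}}\big).$$
These classes achieve the smaller exponent even against adaptive adversaries. This conclusion uses the second scale $\beta$.

**Limitations and open questions.** Our upper and lower bounds differ by logarithms and by a factor of up to $K$ (adaptive) or $K^{3/2}$ (oblivious). We do not determine the exact dependence on $K$ for each class. The reduction is efficient given its oracle, but the constructions for arbitrary classes enumerate large sets of experts. Finally, Theorem 1.3 holds in expectation only, and its algorithm can have large variance.

## Appendix A: Missing Proofs from Section 3

### A.1 Proof of Lemma 3.2

When the original auditor predicts $u$, predict its projection $\bar u$ onto $[0,g]$. On receiving $z$, pass on the label $\tilde z=z$ if $(u-\bar u)z\le0$, and $\tilde z=0$ otherwise. We claim that for every $v\in[0,g]$,
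$$(v-\bar u)z\le(v-u)\tilde z.$$
In the first case, the left side minus the right side is $(u-\bar u)z\le0$. In the second case, $z$ has the sign of $u-\bar u$. Projection gives $(v-\bar u)(u-\bar u)\le0$, so the left side is nonpositive.

Take $v=g_t\pi_t$, sum over $t$, and apply (1) with the labels $\tilde z_t$. ∎

### A.2 Proof of Lemma 3.4

Generate the learner's draw in round $t$ as follows. Draw two independent pairs $\omega_t^+$ and $\omega_t^-$ from its distribution, and an independent fair sign $\zeta_t$. The learner uses $\omega_t=\omega_t^{-\zeta_t}$. The other pair, $\omega_t'=\omega_t^{\zeta_t}$, is shown to nobody.

Conditionally on the entire actual interaction, $\omega_t'$ has the round-$t$ distribution. By Jensen's inequality, the quantity in the lemma is at most
$$\mathbb E\sup_\pi\sum_t\big(F_t(\pi,\omega_t')-F_t(\pi,\omega_t)-G_t(\pi,\omega_t)\big).$$
Checking the two values of $\zeta_t$ shows that the summand equals
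$$\sum_{b\in\{\pm1\}}\Big[b\zeta_t\Big(F_t(\pi,\omega_t^b)+\tfrac12G_t(\pi,\omega_t^b)\Big)-\tfrac12G_t(\pi,\omega_t^b)\Big].$$

Fix $b$ and write $\omega_t^b=(a,j)$. The bracket equals
$$\tfrac12\Big[g^{(j)}\pi(a|x_t)\,z_t^b-(g^{(j)})^2\pi(a|x_t)\Big],\qquad\text{where}\quad z_t^b=b\zeta_t\Big(\frac{\lambda_t-\ell_t(a)}4+g^{(j)}\Big)\in[-1,1].$$

For the analysis only, run a fresh copy of the auditor on the inputs $(x_t,a,g^{(j)})$ and labels $z_t^b$. Its prediction $u_t^b$ is bounded and is determined before $\zeta_t$ is drawn. Hence $\mathbb E[u_t^bz_t^b]=0$. The scales in this run have expected sum $\theta KT/16$. By (1), the expected supremum of the sum of the brackets is at most $A'/2$. Adding the bounds for the two values of $b$ proves the lemma. ∎

## Appendix B: Missing Proofs from Sections 4 and 5

### B.1 Proof of Lemma 4.2

For $U\subseteq\mathcal G$, let $\dim U$ be the largest depth of a tree that $U$ shatters at scale $\varepsilon/4$. Set $\dim\emptyset=-1$. Cover $[0,1]$ by at most $3/\varepsilon$ intervals $I_k=[k\varepsilon/2,(k+1)\varepsilon/2)$, with $k\ge0$.

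Given a nonempty $U$ and an input, let $U_k$ contain the functions in $U$ whose value at that input lies in $I_k$. Call $k$ *preserving* if $\dim U_k=\dim U$. Two preserving indices differ by at most one. Otherwise a threshold between their intervals would join their shattered trees into a deeper one.

An expert is specified by at most $d$ marked rounds, with an interval index for each. It starts with $U=\mathcal G$.

- In a marked round with index $k$, it outputs $k\varepsilon/2$ and replaces $U$ by $U_k$.
- In any other round, it outputs $k\varepsilon/2$ for the smallest preserving $k$. It outputs zero if there is no such $k$ or if $U$ is empty.

There are at most $(1+3n/\varepsilon)^d\le(4n/\varepsilon)^d$ experts.

Given $f$ and a sequence, go through the rounds in order. Mark each round in which the interval containing the value of $f$ is not preserving, and record that interval. Every mark lowers the dimension and keeps $f$ in $U$, so there are at most $d$ marks. In every round, the value of $f$ lies in $I_k\cup I_{k+1}$, where $k\varepsilon/2$ is the output of this expert. ∎

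### B.2 The Lower Bound in Theorem 1.3

We follow Ben-David et al. (2009) and Rakhlin et al. (2015). Take an $\alpha$-shattered tree of depth $d=\min\{T,\mathrm{fat}(\alpha)\}\ge1$. Use $d$ blocks of $B=\lfloor T/d\rfloor$ rounds, and give zero losses afterwards.

In block $i$, at node $(x_i,a_i,s_i)$, present $x_i$. Give action $a_i$ the loss $(1-\zeta_t)/2$, where the $\zeta_t$ are independent fair signs. Give all other actions the loss $1/2$. Let $Z_i$ be the sum of the signs in the block. Continue along $\sigma_i=\mathrm{sign}(Z_i)$, breaking ties arbitrarily.

This sequence does not depend on the learner, whose expected loss is $dB/2$. We have $\mathbb E[s_iZ_i]=0$, and Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{B/2}$. The expected regret is therefore at least
$$\frac12\,\mathbb E\sum_i\big(\pi_\sigma(a_i|x_i)-s_i\big)Z_i\ge\frac{\alpha d}2\sqrt{\frac B2}\ge\frac\alpha4\sqrt{dT}.$$
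Some fixed sequence attains this bound. Taking the supremum over $\alpha$ gives $\Phi(T)/4$. ∎
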